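# Optimal Learning by Experimentation: A Short Proof of the Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aghion, Bolton, Harris and Jullien proved that a discounting agent who experiments optimally exhausts the value of learning, and that his limit actions are short-run optima for his limit beliefs. This paper derives their theorem from one approximation lemma and one inequality, under weaker continuity assumptions. It also shortens their proofs of adequate learning in the analytic and undiscounted cases.

Keywords: Learning, Experimentation.

## 1 Introduction

This paper concerns an agent who acts repeatedly without knowing his payoff function, and whose actions determine both what he earns and what he finds out. Since Rothschild (1974) it has been known that such an agent may rationally stay ignorant for ever. What, then, does optimality guarantee in the long run?

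The answer is the main convergence result of Aghion, Bolton, Harris and Jullien (1991), henceforth ABHJ. It comprises their Theorems 2.2–2.4. (All references are to their working paper of December 1990.) With probability one:

(a) the value of the opportunity to learn tends to zero;

(b) at the limit beliefs, no experiment is profitable;

(c) every limit action is a short-run optimum for the limit beliefs.

Easley and Kiefer (1988) had obtained results of this kind in a framework that excludes noiseless observations. Rosenberg, Solan and Vieille (2009a) later showed, by a short telescoping argument, that the short-run payoffs sacrificed to experimentation are summable. Their companion paper (2009b) has a counterpart of (c) for games. The telescoping argument puts no restriction on signals, so it cannot give (b): ABHJ show that with discontinuous signals new learning opportunities can appear in the limit. Yet (b) is the statement on which adequate learning under discounting rests. The only proof of the whole theorem that I know is the original one.

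That proof enlarges the model to randomised strategies and replaces a given strategy by a continuous one, a period at a time. It shows that the law of play then depends continuously on the prior, and deduces that the value function is lower semicontinuous. A covering argument extracts a countable family of strategies that suffices for all priors. Dynamic programming and submartingale convergence give (a), and further arguments give (b) and (c).

I keep ABHJ's idea of a countable sufficient family, but write the family down. The agent carries a finite table of histories and actions, and plays the action listed beside the history nearest to his own. A single inequality then gives (a) and (b) together, and (c) follows in a few lines. The proof needs no randomisation, no topology on beliefs, no Bellman equation and no continuity in the unknown parameter.

The ingredients have precedents. The tables are the nearest-neighbour rules of pattern classification (Cover and Hart (1967)). Approximating strategies through Lusin's theorem is familiar in stochastic control (see Saldi, Yüksel and Linder (2015)), and ABHJ's Lemma A.1 is in the same spirit. The inequality combines a deviation at date $t$, as in Rosenberg, Solan and Vieille, with a bound obtained by revealing future signals, as in Brown, Smith and Sun (2010).

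Section 2 describes the model and states the theorem. Section 3, which the theorem does not depend on, turns to adequate learning. Section 4 concludes. The Appendix opens with the complete proof of the theorem.

## 2 The Model

A parameter $\theta\in\Theta$ is drawn from a prior $Q$. Shocks $z_1,z_2,\ldots\in Z$ are i.i.d. with law $R$ and independent of $\theta$. In period $t$ the agent takes an action $x_t\in X$, sees the signal $y_t=a(x_t,\theta,z_t)\in Y$, and earns $\pi_t=b(x_t,\theta,z_t)$. He observes only the signals. The assumptions are:

(A1) $X,Y,Z,\Theta$ are Polish spaces;

(A2) $a$ is Borel, and continuous in $x$ for each $(\theta,z)$;

(A3) $b$ is Borel, $|b|\le C$, and $b$ is continuous in $x$ for each $(\theta,z)$.

ABHJ require joint continuity in $(x,\theta)$. As in their paper, $X$ need not be compact.

The history $h_t=(y_1,\ldots,y_t)$ lies in the Polish space $H$, the disjoint union of the $Y^t$ for $t\ge0$. A strategy is a Borel map $s:H\to X$, with $x_{t+1}=s(h_t)$. For $0\le\delta<1$ put

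$$B(x,\theta)=\int b(x,\theta,z)\,dR(z),\qquad V_s(\theta)=E\Big[(1-\delta)\sum_{t\ge1}\delta^{t-1}\pi_t\Big],$$

where the expectation is over the shocks, with $\theta$ fixed. Write $B(x,\mu)$ and $V_s(\mu)$ for the integrals of these functions against a belief $\mu$ on $\Theta$. The values without and with learning are

$$m(\mu)=\sup_x B(x,\mu),\qquad v(\mu)=\sup_s V_s(\mu).$$

Constant strategies show that $m\le v$.

A strategy is optimal if $V_s(Q)=v(Q)$. If $\delta=0$ then $v=m$, so (a) and (b) are trivial, while the objective places no constraint on actions after the first. In that case I follow the usual convention that an optimal strategy maximises the expected current payoff in every period (see, for example, Kaji, Kandori and Yamamoto (2026)).

Given a strategy, let $\mathcal F_t$ be generated by $h_t$, and $\mathcal F_\infty$ by all the signals. For $0\le t\le\infty$, let $Q_t$ be a regular conditional distribution of $\theta$ given $\mathcal F_t$.

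**Theorem 2.1** Let (A1)–(A3) hold and let $s$ be optimal. With probability one:

(i) $v(Q_t)$, $m(Q_t)$ and $B(x_{t+1},Q_t)$ all converge to $m(Q_\infty)$, and in particular $v(Q_t)-m(Q_t)\to0$;

(ii) $v(Q_\infty)=m(Q_\infty)$;

(iii) each limit point of $\{x_t\}$ is a maximiser of $B(\cdot,Q_\infty)$.

**Proof** In the Appendix. □

The theorem comes from the inequality

$$v(Q_t)\le(1-\delta)B(x_{t+1},Q_t)+\delta\,E[m(Q_\infty)\mid\mathcal F_t].\tag{2.1}$$

The left side is what the agent could get by starting afresh at date $t$. His actual plan, being optimal, gets at least as much. But every action in that plan is a function of the signals, so none can do better than the best action chosen with all the signals in hand, which earns $m(Q_\infty)$. For large $t$ he can predict this amount almost exactly, and there is no room left between $m$ and $v$.

The one difficulty is that each way of starting afresh has its own exceptional null set, and there are uncountably many ways. The tables reduce them to countably many.

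## 3 Adequate Learning Results

Let $M(\theta)=\sup_xB(x,\theta)$. Following ABHJ, learning is *adequate* if $m(Q_t)\to M(\theta)$ a.s.

Sections 3.1 and 3.2 concern the *deterministic problem*: (A1)–(A3) hold, $0<\delta<1$, $X$ is a non-degenerate compact interval, $a\equiv b$, and $b$ does not depend on $z$. Write $f=b(\cdot,\theta)$ for the true payoff function.

**Lemma 3.1** In the deterministic problem, let $s$ be optimal and suppose that $m(Q_\infty)=\int M\,dQ_\infty$ a.s. Then learning is adequate, and $\pi_t\to M(\theta)$ a.s.

**Proof** The payoff $\pi_t=B(x_t,\theta)$ is observed, so it equals its conditional expectation $B(x_t,Q_\infty)$ a.s. Since $X$ is compact and $B(\cdot,Q_\infty)$ is continuous, Theorem 2.1(iii) gives $\pi_t\to m(Q_\infty)$. Hence $m(Q_\infty)\le M(\theta)$. By hypothesis the two sides have the same expectation, so they are equal a.s. Now apply Theorem 2.1(i). □

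### 3.1 The analytic case

**Theorem 3.1** In the deterministic problem, let $f$ be real analytic on $X$ with probability one. Under every optimal strategy, learning is adequate and $\pi_t\to M(\theta)$ a.s.

**Proof** In the Appendix. □

The idea is ABHJ's: finitely many derivatives at the short-run optimum can be measured at negligible cost. They go on to build a global estimate of $f$ from $n^2+1$ derivatives, by repeated re-expansion of Taylor polynomials. This construction can be omitted. If no finite set of derivatives is useful, then by a monotone class argument the whole sequence is not useful either, and the whole sequence determines $f$.

### 3.2 The smooth case

Here ABHJ's argument is already short. I reproduce it under the hypothesis that it uses.

**Theorem 3.2** In the deterministic problem, suppose that with probability one $f$ is continuously differentiable and is maximised by every $x$ satisfying $f'(x)(x'-x)\le0$ for all $x'\in X$. If $\max|f'|$ is integrable, the conclusions of Theorem 3.1 hold.

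**Proof** Almost surely, $\mu=Q_\infty$ inherits these hypotheses and satisfies $v(\mu)=m(\mu)$. Fix such a $\mu$ and take expectations under it. Let $x^*$ maximise $B(\cdot,\mu)$, let $e=\pm1$ point from $x^*$ into $X$, and put $p=ef'(x^*)$.

For $\alpha>0$ and small $\eta>0$, play $x^*$ and then $x^*+e\eta$. Thereafter play $x^*+\alpha e\eta$ if the payoff rose, and $x^*$ otherwise. By dominated convergence, the gain over $m(\mu)$, divided by $\eta$, tends as $\eta\to0$ to

$$\delta(1-\delta)E[p]+\alpha\delta^2E[\max\{p,0\}].$$

This is non-positive for every $\alpha$, so $p\le0$ a.s. Thus $f(x^*)=M(\theta)$ $\mu$-a.s., and Lemma 3.1 applies. □

ABHJ state the hypothesis on maximisers as quasiconcavity. In its usual sense that is too weak. Take $X=[0,2]$ and $\delta=1/8$. With probability $1/2$ let $f(x)=(x-1)_+^2/100$. Otherwise let $f(x)=-(x-\theta)_+^2$, with $\theta$ uniform on $[0,2]$. All these functions are continuously differentiable and monotone.

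Given a strategy, let $\rho_t$ be the largest of its first $t$ actions along the history of zero payoffs, with $\rho_0=0$. A positive payoff requires a first $n$ with $\rho_n>1$, and the expected gain is then at most $\delta^{n-1}/200$. But some $t\le n$ has $\rho_t-\rho_{t-1}\ge2^{t-n-1}$. In that period the parameters $\theta\in[\rho_{t-1},\rho_t]$ cause an expected loss of

$$(1-\delta)\delta^{t-1}(\rho_t-\rho_{t-1})^3/12\ \ge\ 7\delta^{n-1}/768,$$

which is larger. So playing $0$ for ever is optimal. Then $m(Q_t)=0$ for all $t$, although $M=1/100$ with probability $1/2$.

### 3.3 The undiscounted case

**Theorem 3.3** Let (A1) hold, let $a\equiv b$, and let $b$ be bounded, Borel and lower semicontinuous in $x$. Then the maximum over strategies of $E[\liminf_T T^{-1}\sum_{t\le T}\pi_t]$ is attained and equals $E[M(\theta)]$.

**Proof** In the Appendix. □

The agent explores on a sparse set of dates, as in Robbins (1952), and otherwise follows his posterior. Using posterior means instead of sample means removes ABHJ's need for uniformly accurate estimates and calibrated phase lengths.

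## 4 Conclusion

The convergence theorem rests on two facts. Finite tables suffice for every prior, and an optimal plan is worth no less than a fresh start and no more than the best action chosen in hindsight. Continuity of signals is needed only for the first fact, and only in the action. As in ABHJ, the theorem describes optimal strategies when they exist. I have not revisited their results on existence and robustness.

## Appendix

I first prove Theorem 2.1, and then Theorems 3.1 and 3.3. Beyond the basic properties of integrals and conditional distributions, Theorem 2.1 uses two textbook results.

*Lusin's theorem* (Kechris (1995), Theorem 17.12). Given a finite Borel measure on a Polish space, a Borel map from that space to another Polish space, and $\epsilon>0$, there is a compact set whose complement has measure less than $\epsilon$ and to which the map restricts continuously.

*Lévy's theorem* (Williams (1991), Theorem 14.2). If $W$ is integrable, then $E[W\mid\mathcal F_t]\to E[W\mid\mathcal F_\infty]$ a.s. In particular, $\int g\,dQ_t\to\int g\,dQ_\infty$ a.s. for each bounded Borel $g$.

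**Lemma A.1** There is a countable set $S$ of strategies such that $v(\mu)=\sup_{\sigma\in S}V_\sigma(\mu)$ for every $\mu$.

**Proof** Fix a compatible metric $d$ on $H$, give $H\times X$ the maximum metric, and choose a countable dense subset of $H\times X$. A *table* is a finite non-empty list of pairs from this subset. At history $h$, the table's strategy finds the first entry $(g,\xi)$ that minimises $d(g,h)$, and plays $\xi$. These strategies are Borel and form a countable set $S$.

Fix a prior $\mu$, a strategy $s$, a horizon $T\ge1$ and $\epsilon\in(0,1)$. Apply Lusin's theorem to the sum of the laws of $h_0,\ldots,h_{T-1}$ under $\mu$ and $s$. It gives a compact $K\subset H$ such that $s|_K$ is continuous and the event

$$G=\{h_t\in K\text{ for all }t<T\}$$

has probability greater than $1-\epsilon$.

The graph $\Gamma$ of $s|_K$ is compact. So for each $n$ there is a table with every entry within $1/n$ of $\Gamma$, and every point of $\Gamma$ within $1/n$ of an entry. Let $\sigma_n$ be its strategy. Then, for any sequence $k_n$ in $H$,

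$$k_n\to h\in K\quad\Longrightarrow\quad\sigma_n(k_n)\to s(h).\tag{A.1}$$

To see this, let $(g_n,\xi_n)$ be the entry used at $k_n$. Some listed history is within $1/n$ of $h$, so $d(g_n,k_n)\le d(h,k_n)+1/n$, and $g_n\to h$. The entry is within $1/n$ of a point $(g_n',s(g_n'))$ with $g_n'\in K$. Then $g_n'\to h$, so $s(g_n')\to s(h)$, and hence $\xi_n\to s(h)$.

Now run $s$ and all the $\sigma_n$ on the same realisation $(\theta,z_1,z_2,\ldots)\in G$. They start from the same empty history. Suppose that the histories of the $\sigma_n$ at date $t<T$ converge to $h_t$. By (A.1) their next actions converge to $x_{t+1}$. By (A2) and (A3) their next signals and payoffs converge to $y_{t+1}$ and $\pi_{t+1}$. By induction, the first $T$ payoffs converge on $G$. Bounded convergence gives

$$\liminf_n V_{\sigma_n}(\mu)\ge V_s(\mu)-2C(\epsilon+\delta^T).$$

Since $s$, $\epsilon$ and $T$ were arbitrary, the lemma follows. □

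### Proof of Theorem 2.1

Put

$$m_\infty=m(Q_\infty),\qquad N_t=E[m_\infty\mid\mathcal F_t],\qquad r_t=B(x_{t+1},Q_t)=E[\pi_{t+1}\mid\mathcal F_t].$$

Here $m_\infty$ is measurable because $B$ is continuous in $x$, so the supremum may be taken over a countable dense set. All relations below hold almost surely.

The first step is to prove (2.1). For $u>t$, the shock $z_u$ is independent of $(\theta,h_{u-1})$, and $x_u$ is $\mathcal F_\infty$-measurable. Hence

$$E[\pi_u\mid\mathcal F_t]=E[B(x_u,\theta)\mid\mathcal F_t]=E[B(x_u,Q_\infty)\mid\mathcal F_t]\le N_t.\tag{A.2}$$

Let $\delta>0$, $\sigma\in S$ and $A\in\mathcal F_t$. Modify $s$ as follows: on $A$, discard the first $t$ signals after period $t$ and start $\sigma$. The later shocks are independent of $(\theta,h_t)$, so the payoff changes by

$$\delta^tE\Big[1_A\Big(V_\sigma(\theta)-(1-\delta)\sum_{u>t}\delta^{u-t-1}\pi_u\Big)\Big].$$

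By optimality this is non-positive for every $A\in\mathcal F_t$. Conditioning on $\mathcal F_t$, and using (A.2) for $u\ge t+2$, gives $V_\sigma(Q_t)\le(1-\delta)r_t+\delta N_t$. The supremum over the countable set $S$ gives (2.1). If $\delta=0$, (2.1) holds by the definition of optimality.

The second step is to pass to the limit. Since $r_t\le N_t$ by (A.2),

$$r_t\le m(Q_t)\le v(Q_t)\le(1-\delta)r_t+\delta N_t\le N_t.\tag{A.3}$$

By Lévy's theorem, $N_t\to m_\infty$, and $v(Q_t)\ge V_\sigma(Q_t)\to V_\sigma(Q_\infty)$ for all $\sigma\in S$. Lemma A.1 therefore yields

$$m_\infty\le v(Q_\infty)\le\liminf v(Q_t)\le\limsup v(Q_t)\le m_\infty.$$

This proves (ii), and shows that $v(Q_t)\to m_\infty$. By (A.3), $(1-\delta)r_t+\delta N_t\to m_\infty$ as well. Since $\delta<1$, it follows that $r_t\to m_\infty$, and so $m(Q_t)\to m_\infty$. This proves (i).

The last step concerns actions. For each non-empty $U$ in a countable open base of $X$, put $B_U(\theta)=\sup_{x\in U}B(x,\theta)$. This is again a countable supremum, so it is Borel. By Lévy's theorem, $\int B_U\,dQ_t\to\int B_U\,dQ_\infty$ for all these $U$ outside a single null set.

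Let $x$ be any limit point of the actions. If $x\in U$, then $r_t\le\int B_U\,dQ_t$ infinitely often, so $m_\infty\le\int B_U\,dQ_\infty$. Let $U$ shrink to $x$ along a sequence. Then $B_U(\theta)\to B(x,\theta)$ for every $\theta$, and bounded convergence gives $m_\infty\le B(x,Q_\infty)$. This proves (iii). □

### Proof of Theorem 3.1

Let $\Theta_0$ be a Borel set of prior probability one on which $f$ is analytic. Almost surely, $\mu=Q_\infty$ satisfies $\mu(\Theta_0)=1$ and $v(\mu)=m(\mu)$. Fix such a $\mu$, work on $(\Theta_0,\mu)$, and let $x^*$ maximise $B(\cdot,\mu)$. By Lemma 3.1 it suffices to show that $f(x^*)=M(\theta)$ $\mu$-a.s.

Fix $x\in X$ and put $\Delta=f(x)-f(x^*)$. Let $J=(f^{(k)}(x^*))_{k\ge0}$, and let $J_n$ consist of its first $n+1$ coordinates. For small $\eta\ne0$, signed so that $x^*+n\eta\in X$, let $J_n^\eta$ be the vector of difference quotients

$$\eta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj f(x^*+j\eta),\qquad 0\le k\le n.$$

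By Taylor's theorem, $J_n^\eta\to J_n$ for every $\theta\in\Theta_0$ as $\eta\to0$. In particular $J$ is Borel.

Let $A\subset\mathbb R^{n+1}$ be Borel with $\mu(J_n\in\partial A)=0$. Consider the strategy that tries $x^*,x^*+\eta,\ldots,x^*+n\eta$, and thereafter plays $x$ if $J_n^\eta\in A$ and $x^*$ otherwise. By bounded convergence, its payoff tends as $\eta\to0$ to

$$m(\mu)+\delta^{n+1}E[\Delta\,1_{\{J_n\in A\}}].$$

Since $v(\mu)=m(\mu)$, the expectation is non-positive.

As $n$ and $A$ vary, the events $\{J_n\in A\}$ form an algebra. It generates the same $\sigma$-field as $J$, since for each $k$ it contains $\{f^{(k)}(x^*)\le c\}$ for all but countably many $c$. The monotone class theorem gives $E[\Delta\mid J]\le0$.

By the identity theorem for analytic functions, $\Delta$ is constant on each level set of $J$. The conditional distribution of $\theta$ given $J$ is a.s. carried by the corresponding level set. Hence $\Delta=E[\Delta\mid J]\le0$ a.s. Letting $x$ run through a countable dense subset of $X$ gives $f(x^*)=M(\theta)$ a.s. □

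### Proof of Theorem 3.3

Let $\{\xi_n\}$ be dense in $X$. By Fatou's lemma $B(\cdot,\theta)$ is lower semicontinuous, so $M(\theta)=\sup_nB(\xi_n,\theta)$. Every strategy has $E[\pi_t]\le E[M(\theta)]$, so by Fatou's lemma again none earns more than $E[M(\theta)]$.

Partition the perfect squares into infinite sets $I_1,I_2,\ldots$, and play $\xi_n$ at the dates in $I_n$. At any other date $t+1$, play the first of $\xi_1,\ldots,\xi_{t+1}$ that maximises $B(\cdot,Q_t)$ among them. This defines a strategy recursively.

By the strong law of large numbers, the average payoff observed along $I_n$ converges a.s. to $B(\xi_n,\theta)$. That quantity is therefore $\mathcal F_\infty$-measurable up to a null set, and Lévy's theorem gives $B(\xi_n,Q_t)\to B(\xi_n,\theta)$. Hence $\liminf B(x_{t+1},Q_t)\ge M(\theta)$ a.s. along the non-square dates, which have density one.

Finally, payoffs are observed, so the differences $\pi_{t+1}-B(x_{t+1},Q_t)$ are bounded martingale differences. Their averages tend to zero a.s. Thus $\liminf_TT^{-1}\sum_{t\le T}\pi_t\ge M(\theta)$ a.s. □

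## References

Aghion, P, P Bolton, C Harris & B Jullien (1991): "Optimal Learning by Experimentation"; Review of Economic Studies 58, pp 621–654. Working paper no 9104, revised December 1990.

Brown, D B, J E Smith & P Sun (2010): "Information Relaxations and Duality in Stochastic Dynamic Programs"; Operations Research 58, pp 785–801.

Cover, T M & P E Hart (1967): "Nearest Neighbor Pattern Classification"; IEEE Transactions on Information Theory 13, pp 21–27.

Easley, D & N Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters"; Econometrica 56, pp 1045–1064.

Kaji, T, M Kandori & Y Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning"; arXiv:2611.39027.

Kechris, A S (1995): Classical Descriptive Set Theory; Springer-Verlag.

Robbins, H (1952): "Some Aspects of the Sequential Design of Experiments"; Bulletin of the American Mathematical Society 58, pp 527–535.

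Rosenberg, D, E Solan & N Vieille (2009a): "On the Optimal Amount of Experimentation in Sequential Decision Problems"; arXiv:0907.2002.

Rosenberg, D, E Solan & N Vieille (2009b): "Informational Externalities and Emergence of Consensus"; Games and Economic Behavior 66, pp 979–994.

Rothschild, M (1974): "A Two-Armed Bandit Theory of Market Pricing"; Journal of Economic Theory 9, pp 185–202.

Saldi, N, S Yüksel & T Linder (2015): "Finite Model Approximations and Asymptotic Optimality of Quantized Policies in Decentralized Stochastic Control"; arXiv:1511.04657.

Williams, D (1991): Probability with Martingales; Cambridge University Press.
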